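# A Sharp Lovász Number Bound for $\mathcal H_2$ Distributed Filter Design with Sparse Lyapunov Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed filters for continuous-time linear systems can be designed by bounding the squared $\mathcal H_2$ norm of the estimation error with a sparse solution of the observability Lyapunov inequality. We determine what the sparsity costs when the size of the gains is not limited. Let the nonzero blocks of the Lyapunov matrix be confined to a graph $\mathcal P$ on the $N$ nodes of a strongly connected network. We construct a second-order plant for which every bound obtained in this way is at least $\vartheta(\mathcal P)$ times the optimal cost, where $\vartheta$ is the Lovász number. Conversely, this factor can be approached for every plant with independent noises, provided that the edges of $\mathcal P$ are two-way links and each link has its own gain. For the block diagonal Lyapunov matrices used by Jiao, Trentelman and Camlibel, the factor is $N$ and one coupling gain per node suffices. In that case we also find the best bound for every plant, with or without independence. Finally, we show that their additional restriction on the gains can increase the actual cost by an unbounded factor.

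**Index Terms.** Distributed estimation, $\mathcal H_2$ filtering, sparse Lyapunov functions, Lovász number.

## I. Introduction

When a plant is observed by a sensor network, each node has to combine its own measurements with the estimates of its neighbors. Jiao, Trentelman and Camlibel [1] gave a method for designing such a distributed filter with a guaranteed bound on its $\mathcal H_2$ cost. They point out that the resulting bound can be large [1, Remark 11]. Their method imposes two restrictions. The Lyapunov matrix that proves the bound is block diagonal, and the gains conform to a decomposition of the state space at each node, as in the observers of [2] and [3].

Two lines of earlier work bear on the effect of these restrictions. The first concerns what distributed filters can achieve. It was shown in [4] and [5] that strongly coupled local filters approach the centralized Kalman–Bucy filter. So, if large gains are allowed, the network itself causes no loss.

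The second concerns structured Lyapunov matrices. Chordal patterns were used in [6] to decompose Lyapunov inequalities. In [7], sufficient conditions were given for the existence of block diagonal solutions, and their conservatism was examined numerically. In [8], larger blocks were shown to improve structured $\mathcal H_2$ state feedback design. To our knowledge, the worst-case loss caused by a given pattern in distributed filtering has not been determined, even in the block diagonal case.

In the present paper we determine this loss. Our starting point is that a sparse Lyapunov matrix does not register the correlation between the noises of two sensors that are not adjacent in its pattern. The bound that it proves must therefore hold for every such correlation. Bounds of this kind are sought on purpose in covariance intersection and robust fusion [9], [10], where the correlations are unknown. Here they arise even when the noises are known to be independent. For strongly connected networks and gains of unrestricted size, we obtain the following results.

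1. For every pattern $\mathcal P$, there is a plant with independent noises for which the best bound is at least $\vartheta(\mathcal P)$ times the optimal cost. If the edges of $\mathcal P$ are two-way links and each link has its own gain, then no plant with independent noises is worse (Theorem 12).
2. For block diagonal Lyapunov matrices and the filter form of [1], we express the best bound for an arbitrary plant through $N$ local Riccati inequalities (Theorem 15). For this filter form and independent noises, the worst-case factor is $N$. On a ring of five nodes with unit weights, it drops to exactly $\sqrt5$ if cross terms between neighbors are allowed (Corollary 16).
3. The loss also affects the actual cost. For $N\ge3$, all filters that nearly minimize the bound can be suboptimal by a factor arbitrarily close to the independence number of $\mathcal P$ (Theorem 18). With the gain structure of [1], the factor is unbounded already for two nodes (Theorem 19).

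Section II collects the tools that we need, and Section III states the problems. The results are proved in Section IV and applied to two examples in Section V. Section VI discusses what remains open.

### Notation

The vector of $N$ ones is $\mathbf 1$, and $|\cdot|$ is the Euclidean norm. Inequalities between symmetric matrices refer to the semidefinite order. We write $\operatorname{He}(M)=M+M^\top$. The symbols $\otimes$ and $\circ$ stand for the Kronecker product and the entrywise product. The matrix $\operatorname{col}(M_i)$ stacks the $M_i$ vertically, and $\operatorname{blockdiag}(M_i)$ places them on the diagonal.

## II. Preliminaries

### A. Graph Theory

The communication graph $\mathcal G$ is a strongly connected weighted directed graph without self-loops on the nodes $1,\dots,N$, where $N\ge2$. Its weight $a_{ij}$ is positive if node $i$ receives information from node $j$, and is zero otherwise. The degrees are $\deg_i=\sum_ja_{ij}$, and the Laplacian is $L=\operatorname{diag}(\deg_i)-[a_{ij}]$. We use the following standard fact, see [1, Lemma 1].

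**Lemma 1.** There is a row vector $\theta$ with positive entries such that $\theta L=0$. With $\Theta=\operatorname{diag}(\theta_i)$, the matrix $\mathcal L=\operatorname{He}(\Theta L)$ is positive semidefinite, and its kernel is spanned by $\mathbf 1$.

A *pattern* is a simple undirected graph $\mathcal P$ on the same nodes. A symmetric matrix with $N\times N$ blocks *has pattern* $\mathcal P$ if its $(i,j)$ block is zero whenever $i$ and $j$ are distinct and not adjacent in $\mathcal P$. The edgeless pattern $\mathcal P_0$ describes block diagonal matrices. We write $\mathcal P\subseteq\mathcal G$ if $a_{ij}>0$ and $a_{ji}>0$ for every edge $\{i,j\}$ of $\mathcal P$.

### B. The Lovász Number

The independence number $\alpha(\mathcal P)$ is the largest size of a set of pairwise nonadjacent nodes. The Lovász number $\vartheta(\mathcal P)$ has the following properties, see [11, Theorems 3, 4 and 9] and [12]. Either of the first two can serve as its definition.

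**Lemma 2.**

1. $\vartheta(\mathcal P)$ is the smallest $t$ for which some $N\times N$ matrix $B$ with pattern $\mathcal P$ satisfies $B\ge\mathbf 1\mathbf 1^\top$ and $B_{ii}=t$ for all $i$.
2. $\vartheta(\mathcal P)$ is the maximum of $\mathbf 1^\top W\mathbf 1$ over all $W\ge0$ with $\operatorname{tr}W=1$ and $W_{ij}=0$ for every edge $\{i,j\}$.
3. $\alpha(\mathcal P)\le\vartheta(\mathcal P)$. Equality holds for perfect graphs, which include bipartite and chordal graphs. In particular, $\vartheta(\mathcal P_0)=N$.
4. If $\mathcal P$ is edge-transitive and regular of degree $k\ge1$, then $\vartheta(\mathcal P)=N(1-k/\lambda)$, where $\lambda$ is the largest eigenvalue of its unweighted Laplacian.

Let $\mathcal C(\mathcal P)$ be the set of matrices $R\ge0$ with unit diagonal and $R_{ij}=0$ for every edge $\{i,j\}$. Take a maximizer $W$ in part 2, and put $g_i=\sqrt{W_{ii}}$. Define $R_{ij}=W_{ij}/(g_ig_j)$ if $g_ig_j\ne0$, and take the other entries of $R$ from the identity matrix. Then $R\in\mathcal C(\mathcal P)$, $|g|=1$ and $g^\top Rg=\vartheta(\mathcal P)$. Hence
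$$\lambda_{\max}(R)\ge\vartheta(\mathcal P)\quad\text{for some }R\in\mathcal C(\mathcal P).\tag{1}$$

### C. $\mathcal H_2$ Cost and Matrix Inequalities

If $A$ is Hurwitz, the $\mathcal H_2$ cost of the system $\dot x=Ax+Ed$, $z=Hx$ is its squared $\mathcal H_2$ norm
$$J=\operatorname{tr}(E^\top P_oE),\qquad P_o=\int_0^\infty e^{A^\top t}H^\top He^{At}\,dt .$$
The next two lemmas are standard, see [1, Lemma 2] and [13].

**Lemma 3.** There exists $P>0$ with $\operatorname{He}(PA)+H^\top H<0$ if and only if $A$ is Hurwitz. Every such $P$ satisfies $P\ge P_o$, and $J$ is the infimum of $\operatorname{tr}(E^\top PE)$ over these $P$.

**Lemma 4 (Finsler).** Let $M\ge0$, and let $Q$ be symmetric with $v^\top Qv<0$ for all nonzero $v\in\ker M$. Then $Q-\kappa M<0$ for all sufficiently large $\kappa$.

We also need an inequality of Fiedler [14].

**Lemma 5.** If $B>0$, then $B\circ B^{-1}\ge I$.

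## III. Problem Formulation

We consider the plant
$$\dot x=Ax+Ed,\qquad z=Hx,\qquad y_i=C_ix+D_id,\quad i=1,\dots,N,\tag{2}$$
with state $x\in\mathbb R^n$ and disturbance $d$. Node $i$ measures $y_i$ and has to estimate $z$. Put $C=\operatorname{col}(C_i)$ and $D=\operatorname{col}(D_i)$. Throughout, $(C,A)$ is detectable. In [1] it is also assumed that no pair $(C_i,A)$ is detectable. We do not need this assumption, but all our examples satisfy it.

We say that the plant has *independent noises* if
$$ED_i^\top=0\ \text{ for all } i,\qquad D_iD_j^\top=0\ \text{ for all } i\ne j.\tag{3}$$
This condition is assumed only where stated.

A distributed filter is a system
$$\dot w_i=Aw_i+G_i(y_i-C_iw_i)+\sum_{j=1}^NF_{ij}(w_j-w_i),\qquad\zeta_i=Hw_i,\tag{4}$$
where $F_{ij}=0$ if $a_{ij}=0$. The gain matrices are otherwise arbitrary. The filter has *node gains* if $F_{ij}=a_{ij}F_i$ for some matrices $F_i$. This is the form used in [1].

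Define $U=\mathbf 1\otimes I_n$ and
$$\bar A=\operatorname{blockdiag}(A-G_iC_i),\qquad\bar G=\operatorname{blockdiag}(G_i),\qquad\bar E=\operatorname{col}(E-G_iD_i).$$
The *coupling matrix* $\bar F$ has off-diagonal blocks $-F_{ij}$ and diagonal blocks $\sum_jF_{ij}$. The errors $e=\operatorname{col}(x-w_i)$ and $\eta=\operatorname{col}(z-\zeta_i)$ satisfy
$$\dot e=(\bar A-\bar F)e+\bar Ed,\qquad\eta=(I_N\otimes H)e.\tag{5}$$
Note that
$$\bar FU=0,\qquad\bar AU=UA-\bar GC,\qquad\bar E=UE-\bar GD.\tag{6}$$
The filter is *stabilizing* if $\bar A-\bar F$ is Hurwitz. Its cost $J$ is then the $\mathcal H_2$ cost of (5). The optimal cost $J^*$ is the infimum of $J$ over all stabilizing filters.

**Definition 6.** A *certificate* for the filter (4) is a matrix $P>0$ such that
$$\operatorname{He}\big(P(\bar A-\bar F)\big)+I_N\otimes H^\top H<0.\tag{7}$$
Its *value* is $\operatorname{tr}(\bar E^\top P\bar E)$. We denote by $\gamma_{\mathcal P}$ the infimum of the value over all filters and all their certificates with pattern $\mathcal P$. The same infimum over filters with node gains is denoted by $\gamma^{\rm node}_{\mathcal P}$.

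By Lemma 3, we have $J^*\le\gamma_{\mathcal P}\le\gamma_{\mathcal P}^{\rm node}$. The $\mathcal H_2$ results of [1] are proved by constructing a block diagonal certificate. Thus $\gamma_{\mathcal P_0}$ limits every refinement of that construction, and $\gamma_{\mathcal P}$ limits every extension that admits cross terms along the edges of $\mathcal P$.

**Problem 1.** Given $\mathcal P$, determine how large $\gamma_{\mathcal P}$ can be relative to $J^*$.

A filter may perform better than its certificate indicates, which leads to a second question.

**Problem 2.** Determine how far the actual cost of a filter designed in this way can be from $J^*$.

## IV. Limits of Distributed Filter Design with Sparse Certificates

We begin with three lemmas on strongly coupled filters.

**Lemma 7.** Every certificate satisfies
$$\operatorname{He}\big(U^\top P(UA-\bar GC)\big)+NH^\top H<0.\tag{8}$$
Conversely, let $P>0$ and $\bar G$ satisfy (8). Let $\bar F$ be a coupling matrix such that $\operatorname{He}(P\bar F)$ is positive semidefinite with kernel $\operatorname{im}U$. Then, for all sufficiently large $\kappa$, the matrix $P$ is a certificate for the filter given by $\bar G$ and $\kappa\bar F$.

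*Proof.* Multiplying (7) by $U^\top$ on the left and $U$ on the right, and using (6), gives (8). For the converse, apply Lemma 4 with $Q=\operatorname{He}(P\bar A)+I_N\otimes H^\top H$ and $M=\operatorname{He}(P\bar F)$. ∎

Let $K=(K_1\ \cdots\ K_N)$ be partitioned according to the $y_i$. We call $(K,X)$ a *centralized design* if
$$X>0,\qquad\operatorname{He}\big(X(A-KC)\big)+NH^\top H<0,$$
and we put
$$\phi(K,X)=\operatorname{tr}\big[(E-KD)^\top X(E-KD)\big].$$
Centralized designs exist by detectability. Let $J_c$ be the infimum of the $\mathcal H_2$ cost from $d$ to $z-Hw$ over all filters $\dot w=Aw+K(y-Cw)$ with $A-KC$ Hurwitz, where $y=\operatorname{col}(y_i)$. By Lemma 3, the infimum of $\phi$ is $NJ_c$.

We call a pair $(S,\Lambda)$ of $N\times N$ matrices a *consensus pair* if:

- $S>0$, and the entries of $\pi=S\mathbf 1$ are positive and sum to one;
- $\Lambda\mathbf 1=0$, and $\Lambda_{ij}=0$ whenever $i\ne j$ and $a_{ij}=0$;
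- $\operatorname{He}(S\Lambda)$ is positive semidefinite, with kernel spanned by $\mathbf 1$.

For such a pair we put $\tau(S)=\max_iS_{ii}/\pi_i^2$. The Cauchy–Schwarz inequality gives $\pi_i^2\le S_{ii}\,\mathbf 1^\top S\mathbf 1=S_{ii}$, so $\tau(S)\ge1$.

**Lemma 8.** Let $(K,X)$ be a centralized design and $(S,\Lambda)$ a consensus pair. For all sufficiently large $\kappa$, the filter with gains
$$G_i=K_i/\pi_i,\qquad F_{ij}=-\kappa\Lambda_{ij}I_n\quad(i\ne j)\tag{9}$$
has the certificate $P=S\otimes X$. If the noises are independent, its value is at most $\tau(S)\phi(K,X)$.

*Proof.* Since $U^\top P=\pi^\top\otimes X$, we have $U^\top P(UA-\bar GC)=X(A-KC)$. Hence (8) holds. The coupling matrix is $\kappa\Lambda\otimes I_n$, and
$$\operatorname{He}\big(P(\Lambda\otimes I_n)\big)=\operatorname{He}(S\Lambda)\otimes X$$
is positive semidefinite with kernel $\operatorname{im}U$. So Lemma 7 applies. Under (3), the value equals
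$$\operatorname{tr}(E^\top XE)+\sum_i\frac{S_{ii}}{\pi_i^2}\operatorname{tr}(D_i^\top K_i^\top XK_iD_i).$$
The same expression with every $S_{ii}/\pi_i^2$ replaced by one is $\phi(K,X)$. ∎

The next lemma is a version of the recovery results of [4] and [5]. We include a proof for the present setting.

**Lemma 9.** We have $J^*=NJ_c$, and filters with node gains approach this cost.

*Proof.* Given a certificate $P$, put $X=U^\top PU$ and $K=X^{-1}U^\top P\bar G$. By (8), this is a centralized design. We have $P\ge PUX^{-1}U^\top P$ and $U^\top P\bar E=X(E-KD)$. So the value of $P$ is at least $\phi(K,X)$, and Lemma 3 gives $J^*\ge NJ_c$.

Conversely, let $(K,X)$ be a centralized design. For $0<\mu<1$, put
$$S=\frac{1-\mu}{N^2}\mathbf 1\mathbf 1^\top+\frac\mu NI_N,\qquad\Lambda=\Theta L.$$
Then $\pi=\mathbf 1/N$ and $\operatorname{He}(S\Lambda)=(\mu/N)\mathcal L$, so this is a consensus pair. The filter (9) has node gains. Its matrix $\bar E$ does not depend on $\mu$ and satisfies $U^\top\bar E=N(E-KD)$. Hence the value of $S\otimes X$ tends to $\phi(K,X)$ as $\mu\to0$. ∎

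### A. General Patterns

For the lower bounds we use the plants
$$A=I_2,\qquad E=0,\qquad C=(c\ \ b),\qquad D=I_N,\qquad H=(1\ \ 0),\tag{10}$$
where $c,b\in\mathbb R^N$ are nonzero and $c^\top b=0$. Each node has one scalar measurement, and the noises are independent. The pair $(C,A)$ is detectable, but no pair $(C_i,A)$ is.

**Lemma 10.** For the plant (10), $J^*=2N/|c|^2$. Moreover, for every stabilizing filter there are row vectors $k_1,\dots,k_N$ with $k_ic=1$ such that
$$J\ge2\sum_i|k_i|^2,\qquad\bar G^\top P\bar G\ge2\sum_ik_i^\top k_i\tag{11}$$
for every certificate $P$ of this filter. If $P$ has pattern $\mathcal P$, then
$$\operatorname{tr}(\bar E^\top P\bar E)\ge2\sum_ik_iRk_i^\top\qquad\text{for all }R\in\mathcal C(\mathcal P).\tag{12}$$

*Proof.* Write $A_e=\bar A-\bar F$, and note that $\bar E=-\bar G$. Let $h_i(t)$ be the $i$th row of $(I_N\otimes H)e^{A_et}\bar G$, and define
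$$k_i=\int_0^\infty e^{-t}h_i(t)\,dt.$$
This is the $i$th row of $(I_N\otimes H)(I-A_e)^{-1}\bar G$. By (6), we have $(I-A_e)U=\bar GC$. Hence $k_iC=H$, and in particular $k_ic=1$.

For any vector $v$, the Cauchy–Schwarz inequality gives $(k_iv)^2\le\frac12\int_0^\infty(h_iv)^2dt$. The Gramian $P_o$ of (5) therefore satisfies
$$\bar G^\top P_o\bar G=\sum_i\int_0^\infty h_i^\top h_i\,dt\ \ge\ 2\sum_ik_i^\top k_i.$$
Since $J=\operatorname{tr}(\bar G^\top P_o\bar G)$ and $P\ge P_o$, this proves (11).

Suppose that $P$ has pattern $\mathcal P$. Then so does $\bar G^\top P\bar G$, whose entries are $G_i^\top P_{ij}G_j$. In every off-diagonal position, either this matrix or $R$ has a zero. Thus $\operatorname{tr}(\bar G^\top P\bar G)=\operatorname{tr}(\bar G^\top P\bar GR)$, and (12) follows from (11) and $R\ge0$.

Finally, $|k_i|\ge1/|c|$ gives $J^*\ge2N/|c|^2$. The gain $K=2(C^\top C)^{-1}C^\top$ satisfies $A-KC=-I_2$ and $HK=2c^\top/|c|^2$. Hence $J_c\le\frac12|HK|^2=2/|c|^2$, and Lemma 9 gives equality. ∎

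For the upper bound we need a consensus pair in which $S$ has pattern $\mathcal P$ and $\tau(S)$ is close to $\vartheta(\mathcal P)$. The difficulty is that $S$ must also be a Lyapunov matrix for consensus dynamics that use only the available links. We achieve this by choosing the matrix $B$ of Lemma 2 through a determinant maximization. As in matrix completion [15], the inverse then vanishes in the free positions, and this allows us to apply Fiedler's inequality.

**Lemma 11.** Let $\mathcal P\subseteq\mathcal G$ and $t>\vartheta(\mathcal P)$. Then there is a consensus pair $(S,\Lambda)$ such that $S$ has pattern $\mathcal P$ and $\tau(S)<t$.

*Proof.* *Step 1: the matrix $B$.* Consider the compact set of matrices $B$ with pattern $\mathcal P$, diagonal entries $t$, and $B\ge\mathbf 1\mathbf 1^\top$. Adding $(t-\vartheta(\mathcal P))I$ to an optimal matrix in part 1 of Lemma 2 gives a member with $B>\mathbf 1\mathbf 1^\top$. Let $B$ maximize $\det(B-\mathbf 1\mathbf 1^\top)$ over the set. Then $B>\mathbf 1\mathbf 1^\top$, and we may define
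$$Z=(B-\mathbf 1\mathbf 1^\top)^{-1},\qquad u=Z\mathbf 1,\qquad s=\mathbf 1^\top u>0,\qquad\Delta=\operatorname{diag}(u_i).$$
For an edge $\{i,j\}$, the derivative of $\log\det(B-\mathbf 1\mathbf 1^\top)$ with respect to the free entry $B_{ij}=B_{ji}$ is $2Z_{ij}$. So $Z_{ij}=0$ on the edges. Since $B$ vanishes in the other off-diagonal positions,
$$B\circ Z=t\operatorname{diag}(Z_{ii}).$$
The diagonal entries of the identity $(B-\mathbf 1\mathbf 1^\top)Z=I$ now read $tZ_{ii}-u_i=1$. Multiplying the same identity by $\mathbf 1$ gives $Bu-s\mathbf 1=\mathbf 1$. Thus
$$B\circ Z=I+\Delta,\qquad Bu=(1+s)\mathbf 1.\tag{13}$$
Moreover, $Z>0$ implies $Z_{ii}\ge1/(Z^{-1})_{ii}=1/(t-1)$. Hence $u_i=tZ_{ii}-1>0$.

*Step 2: the matrix $S$.* Define
$$S=\frac{\Delta B\Delta}{s(1+s)}.$$
This matrix is positive definite and has pattern $\mathcal P$. By (13), $\pi=S\mathbf 1=u/s$, so the entries of $\pi$ are positive and sum to one. Also
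$$S_{ii}/\pi_i^2=ts/(1+s)<t.$$
The Sherman–Morrison formula gives $B^{-1}=Z-uu^\top/(1+s)$. From Lemma 5 and (13) we obtain
$$I\le B\circ B^{-1}=I+\Delta-\frac{\Delta B\Delta}{1+s}.$$
After cancelling $I$ and dividing by $s$, this becomes
$$S\le\Pi,\qquad\text{where }\Pi=\operatorname{diag}(\pi_i).\tag{14}$$

*Step 3: the matrix $\Lambda$.* For $\epsilon>0$, put
$$\Lambda=\Pi^{-1}(\Pi-S+\epsilon\Theta L).$$
Then $\Lambda\mathbf 1=0$. Since $\mathcal P\subseteq\mathcal G$, we have $\Lambda_{ij}=0$ whenever $i\ne j$ and $a_{ij}=0$. Furthermore,
$$\operatorname{He}(S\Lambda)=2M_0+\epsilon M_1,\qquad M_0=S-S\Pi^{-1}S,\qquad M_1=\operatorname{He}(S\Pi^{-1}\Theta L).$$
By (14), $\Pi^{-1}\le S^{-1}$, so $M_0\ge0$. From $\Pi^{-1}S\mathbf 1=\mathbf 1$, $L\mathbf 1=0$ and $\theta L=0$ we get $M_0\mathbf 1=M_1\mathbf 1=0$.

Let $v\ne0$ be orthogonal to $\mathbf 1$ with $M_0v=0$. Then $\Pi^{-1}Sv=v$, and hence $v^\top M_1v=v^\top\mathcal Lv>0$. By Lemma 4, applied on the orthogonal complement of $\mathbf 1$, the matrix $2M_0+\epsilon M_1$ is positive definite on that subspace for small $\epsilon$. For such $\epsilon$, $(S,\Lambda)$ is a consensus pair. ∎

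We can now state our main result.

**Theorem 12.** Let $\mathcal G$ be strongly connected and let $\mathcal P$ be a pattern.

1. There is a plant of the form (10) for which $\gamma_{\mathcal P}\ge\vartheta(\mathcal P)J^*>0$.
2. If $\mathcal P\subseteq\mathcal G$, then $\gamma_{\mathcal P}\le\vartheta(\mathcal P)J^*$ for every plant with independent noises.

Consequently, if $\mathcal P\subseteq\mathcal G$, the maximum of $\gamma_{\mathcal P}/J^*$ over all plants with independent noises and $J^*>0$ equals $\vartheta(\mathcal P)$.

*Proof.* Take $R$ as in (1). Let $c$ be a unit eigenvector for its largest eigenvalue, and let $b\ne0$ be orthogonal to $c$. Then $R\ge\vartheta(\mathcal P)cc^\top$. By Lemma 10, $J^*=2N$, and every certificate with pattern $\mathcal P$ has value at least
$$2\vartheta(\mathcal P)\sum_i(k_ic)^2=2N\vartheta(\mathcal P).$$
This proves part 1.

For part 2, Lemmas 8 and 11 give $\gamma_{\mathcal P}\le t\,\phi(K,X)$ for every $t>\vartheta(\mathcal P)$ and every centralized design $(K,X)$. Take the infimum over both, and use Lemma 9. ∎

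The proof of part 2 is constructive. One determinant maximization, which does not involve the plant, yields $S$ and $\Lambda$. Formula (9) then converts any centralized design into a distributed one. The resulting link gains are scalar multiples of the identity, and the scalars need not be positive.

**Remark 13.** Local filters of higher order do not avoid the lower bound. Consider any network
$$\dot\xi=A_e\xi+\bar Gy,\qquad\operatorname{col}(\zeta_i)=C_e\xi,$$
in which $A_e$ is Hurwitz and $\bar G$ is block diagonal, so that $y_i$ enters only at node $i$. Certificates are now the solutions $P>0$ of $\operatorname{He}(PA_e)+C_e^\top C_e<0$. For the plant (10) with $d=0$ we have $x(t)=e^tx(0)$. So convergence of all $z-\zeta_i$ to zero forces the rows $k_i$ of $C_e(I-A_e)^{-1}\bar G$ to satisfy $k_iC=H$. The proofs of (11), (12) and part 1 of Theorem 12 then apply unchanged.

**Remark 14.** A loss that stays bounded as $N$ grows requires a number of nonzero blocks of order $N^2$. This holds even if the pattern is chosen after the plant is known. Take $c=\mathbf 1$ in (10), so that $J^*=2$. Let $P$ be a certificate with $\nu$ nonzero blocks, and put $M=\bar G^\top P\bar G$. Then $M\ge0$ has at most $\nu$ nonzero entries, and (11) gives
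$$2N\le\mathbf 1^\top M\mathbf 1\le\sqrt{\nu\operatorname{tr}(M^2)}\le\sqrt\nu\operatorname{tr}M.$$
The value of $P$ is therefore at least $(N/\sqrt\nu)J^*$.

### B. Block Diagonal Certificates and Node Gains

We now turn to the setting of [1], where the best bound can be computed for each individual plant. For a symmetric $n\times n$ matrix $\Sigma$, define
$$\mathcal R_i(\Sigma)=\begin{pmatrix}A\Sigma+\Sigma A^\top+EE^\top&\Sigma C_i^\top+ED_i^\top\\ C_i\Sigma+D_iE^\top&D_iD_i^\top\end{pmatrix}.$$
The condition $\mathcal R_i(\Sigma)\ge0$ is the filtering Riccati inequality of sensor $i$ alone.

**Theorem 15.** For every strongly connected $\mathcal G$ and every plant (2) with $(C,A)$ detectable,
$$\gamma_{\mathcal P_0}=\gamma^{\rm node}_{\mathcal P_0}=N\max\big\{\operatorname{tr}(H\Sigma H^\top):\ \Sigma\ge0,\ \mathcal R_i(\Sigma)\ge0\text{ for all }i\big\}.\tag{15}$$
For any $\gamma>\gamma_{\mathcal P_0}$, the following steps produce a filter with node gains that has a block diagonal certificate of value less than $\gamma$.

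1. Find matrices $\Psi_i=\begin{pmatrix}P_i&-Y_i\\-Y_i^\top&V_i\end{pmatrix}>0$ such that
$$\operatorname{He}\Big(\sum_i(P_iA-Y_iC_i)\Big)+NH^\top H<0,\tag{16}$$
$$\sum_i\operatorname{tr}\Big[\begin{pmatrix}E^\top&D_i^\top\end{pmatrix}\Psi_i\begin{pmatrix}E\\D_i\end{pmatrix}\Big]<\gamma.\tag{17}$$
2. Put $G_i=P_i^{-1}Y_i$ and, as in [1], $F_i=\kappa\theta_iP_i^{-1}$ with $\kappa$ sufficiently large.

*Proof.* Let $\beta$ be the infimum of the left side of (17), subject to $\Psi_i\ge0$ and the nonstrict version of (16). This semidefinite program is bounded below by zero. It is also strictly feasible: for a centralized design $(K,X)$, take $P_i=X/N$, $Y_i=XK_i$ and $V_i$ large.

Let $\operatorname{blockdiag}(P_i)$ be a certificate for some filter (4). Put $Y_i=P_iG_i$ and $V_i=G_i^\top P_iG_i$. Then $\Psi_i\ge0$, inequality (8) becomes (16), and the left side of (17) is the value of the certificate. Hence $\beta\le\gamma_{\mathcal P_0}$.

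Now let $\gamma>\beta$. A suitable convex combination of a nearly optimal point and a strictly feasible point satisfies the conditions of step 1. Define the gains as in step 2, and let $P=\operatorname{blockdiag}(P_i)$. Then (8) holds, and $\operatorname{He}(P\bar F)=\kappa\mathcal L\otimes I_n$. By Lemma 7, $P$ is a certificate for large $\kappa$. Since $G_i^\top P_iG_i=Y_i^\top P_i^{-1}Y_i<V_i$, its value is at most the left side of (17). Hence $\gamma^{\rm node}_{\mathcal P_0}\le\beta$, and the three numbers coincide.

It remains to dualize. With a multiplier $\Sigma\ge0$ for (16), the Lagrangian is
$$N\operatorname{tr}(H\Sigma H^\top)+\sum_i\operatorname{tr}\big(\Psi_i\mathcal R_i(\Sigma)\big).$$
Its infimum over $\Psi_i\ge0$ is $N\operatorname{tr}(H\Sigma H^\top)$ if all $\mathcal R_i(\Sigma)\ge0$, and is $-\infty$ otherwise. A strictly feasible semidefinite program with finite value has no duality gap, and its dual optimum is attained [16]. This proves (15). ∎

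Formula (15) shows where the loss comes from. A new node with the same matrices $C_i$, $ED_i^\top$ and $D_iD_i^\top$ as an existing one only repeats a constraint. It leaves the best bound per node unchanged, even if its noise is independent of all the others.

The next corollary gives cases in which Theorem 12 is sharp for the filter form of [1], with the prescribed weights $a_{ij}$.

**Corollary 16.** Let $\rho(\mathcal P)$ be the supremum of $\gamma_{\mathcal P}^{\rm node}/J^*$ over all plants with independent noises and $J^*>0$.

1. For every strongly connected $\mathcal G$, we have $\rho(\mathcal P_0)=N$.
2. If $a_{ij}=a_{ji}$ for all $i,j$, and $\mathcal P$ is the underlying undirected graph of $\mathcal G$, then
$$\vartheta(\mathcal P)\le\rho(\mathcal P)\le N\Big(1-\frac{\min_i\deg_i}{\lambda_{\max}(L)}\Big).$$
If, moreover, the weights are one and the graph is regular and edge-transitive, then $\rho(\mathcal P)=\vartheta(\mathcal P)$.

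*Proof.* Part 1 follows from Theorems 12 and 15, and the lower bound in part 2 follows from Theorem 12. For the upper bound, take $0<\mu<1/\lambda_{\max}(L)$, $S=(I-\mu L)/N$ and $\Lambda=L$. Then $\pi=\mathbf 1/N$ and $\operatorname{He}(S\Lambda)=2(L-\mu L^2)/N$. So this is a consensus pair, $S$ has pattern $\mathcal P$, and $\tau(S)=N(1-\mu\min_i\deg_i)$. The filter (9) has node gains $F_i=\kappa I_n$. Apply Lemmas 8 and 9, and let $\mu\to1/\lambda_{\max}(L)$. The last claim follows from part 4 of Lemma 2. ∎

**Remark 17.** Independence cannot be dropped from the upper bounds. Take $N=3$, $A=I_2$, $E=0$, $H=C_1=C_2=(1\ \ 0)$, $C_3=(0\ \ 1)$ and $D=(1\ \ {-1}\ \ 0)^\top$. The gain
$$K=\begin{pmatrix}1&1&0\\0&0&2\end{pmatrix}$$
gives $A-KC=-I_2$ and $KD=0$, so $J^*=0$. However, $\Sigma=\operatorname{diag}(2,0)$ is feasible in (15), so $\gamma_{\mathcal P_0}\ge6$.

### C. The Actual Cost

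We now address Problem 2. We first show that minimizing the bound can force the filter to discard almost all useful measurements.

**Theorem 18.** Let $N\ge3$, let $\mathcal P$ be a pattern, and let $\epsilon>0$. There are a plant of the form (10) and a number $\delta>0$ with the following property. Every filter that has a certificate with pattern $\mathcal P$ and value at most $(1+\delta)\gamma^{\rm node}_{\mathcal P}$ satisfies
$$J\ge\big(\alpha(\mathcal P)-\epsilon\big)J^*.$$
In particular, the same holds with $\gamma_{\mathcal P}$ in place of $\gamma^{\rm node}_{\mathcal P}$.

*Proof.* Write $\alpha=\alpha(\mathcal P)$, and number the nodes so that $1,\dots,\alpha$ are pairwise nonadjacent. For $0<r<1$, put $c_1=1$, $c_j=r$ for $2\le j\le\alpha$, and $c_j=0$ for $j>\alpha$. Since $N\ge3$, there is $b\ne0$ with $b_1=0$ and $c^\top b=0$. By Lemma 10,
$$J^*=\frac{2N}{1+(\alpha-1)r^2}.$$
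As $C_1=(1\ \ 0)$, the inequality $\mathcal R_1(\Sigma)\ge0$ implies $\Sigma_{11}^2\le2\Sigma_{11}$. Theorem 15 therefore gives $\gamma^{\rm node}_{\mathcal P}\le\gamma^{\rm node}_{\mathcal P_0}\le2N$.

Consider a filter as in the statement. Let $k_i=(k_{i1}\ \cdots\ k_{iN})$ be the vectors of Lemma 10, and put $m_i=(\sum_{j\ge2}k_{ij}^2)^{1/2}$. The matrix $R=cc^\top+\operatorname{diag}(1-c_j^2)$ belongs to $\mathcal C(\mathcal P)$, and
$$k_iRk_i^\top\ge1+(1-r^2)m_i^2.$$
By (12), $\sum_im_i^2\le N\delta/(1-r^2)$, and hence $\sum_im_i\le N\sqrt{\delta/(1-r^2)}$.

From $k_ic=1$ we get $|k_{i1}-1|\le\sqrt N\,m_i$, so $k_{i1}^2\ge1-2\sqrt N\,m_i$. Now (11) yields
$$\frac J{J^*}\ge\big(1+(\alpha-1)r^2\big)\Big(1-2\sqrt{\frac{N\delta}{1-r^2}}\Big).$$
Choose $r$ close to one, and then $\delta$ small. ∎

If $\mathcal P\subseteq\mathcal G$ and the noises are independent, a filter with a certificate of value at most $(1+\delta)\gamma_{\mathcal P}$ has $J\le(1+\delta)\vartheta(\mathcal P)J^*$. For perfect patterns $\mathcal P\subseteq\mathcal G$, the factor in Theorem 18 is therefore the best possible. For block diagonal certificates it equals $N$.

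Finally, we consider the second restriction in [1]. Let $T_i$ be an orthogonal matrix whose last columns span the undetectable subspace of $(C_i,A)$. The node gains produced by [1, Lemma 7 and Theorem 10] have the form
$$G_i=T_i\begin{pmatrix}G_{i1}\\0\end{pmatrix},\qquad F_i=T_i\begin{pmatrix}F_i^{(1)}&0\\0&F_i^{(2)}\end{pmatrix}T_i^\top,\tag{18}$$
where the partition separates those last columns from the others.

**Theorem 19.** Let $N=2$ and $\sigma>0$. Consider the following plant, which has independent noises and one scalar measurement per node:
$$A=0_{2\times2},\quad E=\begin{pmatrix}1&0&0\\1&0&0\end{pmatrix},\quad C=I_2,\quad D=\begin{pmatrix}0&\sigma&0\\0&0&1\end{pmatrix},\quad H=(0\ \ 1).$$
Every stabilizing filter with gains of the form (18) has $J\ge2$, whereas $J^*\le2\sigma$ and $\gamma^{\rm node}_{\mathcal P_0}\le4\sigma$.

*Proof.* The undetectable subspaces are the two coordinate axes. So (18) means that $F_1$ and $F_2$ are diagonal and that $G_i$ is a multiple of $C_i^\top$. The second components of $x-w_1$ and $x-w_2$ then form a decoupled subsystem of (5), which determines $\eta$.

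This subsystem is the error system of a stabilizing distributed filter for the scalar plant
$$\dot x_2=d_1,\qquad y_1=\sigma d_2,\qquad y_2=x_2+d_3,\qquad z=x_2.$$
The centralized cost of that plant is
$$\inf_{K_1\in\mathbb R,\ K_2>0}\frac{1+\sigma^2K_1^2+K_2^2}{2K_2}=1.$$
By Lemma 9, $J\ge2$.

For the original plant, use the centralized gain
$$K=\begin{pmatrix}1/\sigma&0\\1/\sigma-\mu&\mu\end{pmatrix},\qquad\mu>0.$$
With $\tilde x=x-w$ and $f=\tilde x_2-\tilde x_1$, we find
$$\dot{\tilde x}_1=-\tilde x_1/\sigma+d_1-d_2,\qquad\dot f=-\mu f+\mu\sigma d_2-\mu d_3.$$
The $\mathcal H_2$ costs of $\tilde x_1$ and $f$ are $\sigma$ and $\mu(1+\sigma^2)/2$, respectively. Since $H\tilde x=\tilde x_1+f$, letting $\mu\to0$ gives $J_c\le\sigma$. The remaining claims follow from Lemma 9 and Corollary 16. ∎

## V. Examples

We first return to the example in [1, Section V], in which $N=4$, $C=I_4$ and
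$$A=\begin{pmatrix}0&1&0&0\\-1&0&0&0\\0&0&0&2\\0&0&-2&0\end{pmatrix},\qquad E=\begin{pmatrix}0.1\\0.1\\0\\0.1\end{pmatrix},\qquad D=\begin{pmatrix}0.1\\0\\0.1\\0.1\end{pmatrix}.$$
The bound reported there is $1.3717$.

Let $\Sigma$ be feasible in (15), and denote its $i$th row by $\Sigma_i$. Since $D_2=0$, the inequality $\mathcal R_2(\Sigma)\ge0$ forces $\Sigma_2=0$. For $i\in\{1,3,4\}$, the vector $v=(0\ \ 1\ \ 0\ \ 0\ \ {-1})^\top$ then satisfies $v^\top\mathcal R_i(\Sigma)v=0$, and hence $v^\top\mathcal R_i(\Sigma)=0$. The first four entries of this row give $\Sigma_1+\Sigma_i=0$. Taking $i=1$, and then $i=3,4$, shows that $\Sigma=0$. Thus, on the same network and with the same filter form, the procedure of Theorem 15 reaches every tolerance $\gamma>0$.

As a second example, let $\mathcal G$ be the undirected ring on five nodes with unit weights. Take the plant (10) with $c=\mathbf 1$ and $b=(-2\ \ {-1}\ \ 0\ \ 1\ \ 2)^\top$. By Lemma 10, $J^*=2$. The matrix $\Sigma=\operatorname{diag}(2,0)$ is feasible in (15), so $\gamma_{\mathcal P_0}\ge10$.

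Now let $\mathcal P$ be the ring itself. Let $R$ have unit diagonal, zeros on the edges, and all other entries equal to $(\sqrt5-1)/2$. Its eigenvalues are $\sqrt5$, $(5-\sqrt5)/2$ and $0$, and $R\mathbf 1=\sqrt5\,\mathbf 1$. Hence $R\in\mathcal C(\mathcal P)$ and $R\ge\mathbf 1\mathbf 1^\top/\sqrt5$. By (12), $\gamma_{\mathcal P}\ge2\sqrt5$. Corollary 16 shows that both lower bounds are exact and are approached with node gains.

| Lyapunov matrix | Infimum of the bound | Ratio to $J^*$ |
|---|---|---|
| Block diagonal | $10$ | $5$ |
| Cross terms between neighbors | $2\sqrt5$ | $\sqrt5$ |
| Unrestricted | $2$ | $1$ |

## VI. Conclusion

We have determined how far the $\mathcal H_2$ design method of [1] can be improved when the noises are independent and the gains may be large. With the gain structure of [1], the loss relative to the optimal cost is unbounded. Removing that structure reduces the worst-case loss to exactly $N$. Allowing cross terms along a graph $\mathcal P$ of two-way links, together with one gain per link, reduces the worst-case loss in the bound to exactly $\vartheta(\mathcal P)$.

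Two gaps remain. For node gains with prescribed weights, we know the exact factor only in the cases covered by Corollary 16. For imperfect patterns $\mathcal P\subseteq\mathcal G$, we have located the worst-case loss in actual cost only between $\alpha(\mathcal P)$ and $\vartheta(\mathcal P)$. Our results concern certificates of the form (7), and they do not address other matrix inequality formulations or the $\mathcal H_\infty$ problem.
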